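\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathtt{R}}
\newcommand{\sRE}{\mathtt{sRE}^{\varepsilon}}
\newcommand{\sREn}{\mathtt{sRE}^{\varepsilon}_{n,n}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\logit}{logit}

\title{On the Wasserstein Continuity of the Soft Rank Energy: Counterexamples, Critical Exponents, and Sharp Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

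\begin{document}
\maketitle

\begin{abstract}
This paper determines how stable the soft rank energy, a two-sample statistic built from entropic optimal transport, is under Wasserstein perturbations. Werenski, Masud, Murphy and Aeron proved a Wasserstein-1 Lipschitz bound at the null hypothesis, with a constant that depends only on the dimension $d$ and the regularization $\varepsilon$. We show that no such bound holds away from the null, and we find the exact order of the loss. For the sample statistic and $d\ge2$, moving one of $2n$ observations a distance $\varepsilon$ can change the statistic by order $n^{-1/2}$ rather than $n^{-1}$. Its Wasserstein-$p$ Lipschitz constant has order $n^{1/p-1/2}/\varepsilon$ for $1\le p\le2$. For the population statistic and $d\ge3$, the largest effect of a Wasserstein-$p$ perturbation of size $\varepsilon\delta$ has order $\delta\min\{(p-1)^{-1},\log(e/\delta)\}$. Thus the population statistic is Lipschitz exactly when $p>1$, and the sample statistic is Lipschitz uniformly in $n$ exactly when $p\ge2$.
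\end{abstract}

\section{Introduction}

Multivariate ranks are obtained by optimally transporting data to a reference measure on the unit cube. The energy distance between the ranks of two samples is the \emph{rank energy} \cite{deb}. Regularizing the transport with entropy gives the \emph{soft rank energy} \cite{masud}. Werenski, Masud, Murphy and Aeron \cite{wmma} recommend the latter for change point detection, and one of their main reasons is stability. They show that the rank energy is discontinuous in the Wasserstein-1 metric, whereas \cite[Theorem 4.2]{wmma}
\begin{equation}\label{eq:source}
\sRE(P_X,P_Y)^2\le \frac{2d}{\varepsilon}W_1(P_X,P_Y).
\end{equation}
They describe this as Lipschitz continuity. Notably, the constant does not depend on the scale or the regularity of the data.

Inequality \eqref{eq:source} compares the statistic with its value at the null, which is zero. We ask how far it can be improved toward a comparison of two arbitrary pairs of distributions. In Wasserstein-2 such a comparison follows from the work of Divol, Niles-Weed and Pooladian \cite{dnp}. Between $p=1$ and $p=2$ we know of no earlier sharp result. Our contributions are the following.

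\begin{enumerate}
\item \textbf{Sharp Instability of the Sample Statistic}: Theorem \ref{thm:sample} shows that, for $d\ge2$, moving one observation by $\varepsilon$ can change the squared sample statistic by $c_d/\sqrt n$. This determines the order of its Lipschitz constant for all $p\in[1,2]$ (Corollary \ref{cor:sample}). For $p=1$ the order is $\sqrt n/\varepsilon$.

\item \textbf{A Counterexample for the Population Statistic}: Theorem \ref{thm:pop} shows that, for $d\ge3$, the soft rank energy is not Wasserstein-1 Lipschitz even with the exact uniform reference.

\item \textbf{The Exact Modulus of Continuity}: Theorem \ref{thm:modulus} shows that this counterexample is extremal for every $p\in[1,2]$. With the exact reference only a logarithm is lost. The polynomial loss in the sample statistic is therefore caused by discretizing the reference.
\end{enumerate}

\section{Overview of the Stability Problem}

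A sliding window detector computes a two-sample statistic between adjacent windows of $n$ observations and reports its high local maxima. One would like two kinds of stability from the statistic.
\begin{enumerate}
\item \textbf{(Stability at the Null)} If the windows are close to each other, the statistic should be small. This limits false alarms, and it is what \eqref{eq:source} provides.
\item \textbf{(Stability Everywhere)} If the windows are perturbed slightly, the statistic should change slightly, whether or not they are close to each other. This controls the statistic near a peak, where the change point is located.
\end{enumerate}
We study the second property. For pairs $\bP=(P_X,P_Y)$ and $\bP'=(P_X',P_Y')$ put
\[
\W_p(\bP,\bP')\triangleq\Big(\tfrac12W_p(P_X,P_X')^p+\tfrac12W_p(P_Y,P_Y')^p\Big)^{1/p},
\]
where $W_p^p$ is the optimal transport cost for $\norm{x-y}^p$. The choice of $p$ matters for sparse perturbations. Moving one observation by $\varepsilon$ costs at most $\varepsilon(2n)^{-1/p}$. A $\W_1$ Lipschitz bound would give that observation influence $O(1/n)$, as in an average, while a $\W_2$ bound only gives $O(1/\sqrt n)$.

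The proof of \eqref{eq:source} uses one fixed rank map. In our problem the map changes too: a displaced observation pushes on the ranks of all the others, and the issue is how much these pushes can add up to. Appendix \ref{app:related} discusses related stability results.

\section{Background}

\subsection{Entropic Optimal Transport and Soft Rank Energy}

All measures in this paper have compact support, and no constant depends on the support. Let $Q$ be a probability measure on $[0,1]^d$. The entropic plan from $P$ to $Q$ minimizes $\int\frac12\norm{x-u}^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,P\otimes Q)$ over couplings $\pi$. It is the unique coupling whose conditional laws have the form
\begin{equation}\label{eq:gibbs}
\pi_x(du)\propto\exp\big((\ip xu-\varphi(u))/\varepsilon\big)\,Q(du)
\end{equation}
for a bounded function $\varphi$; see \cite{nutz}. The \emph{entropic rank map} is $\R_P(x)\triangleq\int u\,\pi_x(du)$.

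\begin{definition}[\cite{masud,wmma}]
Let $\R$ be the entropic rank map of $(P_X+P_Y)/2$. For independent $X,\tilde X\sim P_X$ and $Y,\tilde Y\sim P_Y$ put
\[
\mathcal E_Q(\bP)\triangleq2\E\|\R(X)-\R(Y)\|-\E\|\R(X)-\R(\tilde X)\|-\E\|\R(Y)-\R(\tilde Y)\|.
\]
The \emph{soft rank energy} is given by $\sRE(\bP)^2=\mathcal E_Q(\bP)$ with $Q=\mathrm{Unif}([0,1]^d)$. The \emph{sample soft rank energy} is given by $\sREn(\bP)^2=\mathcal E_Q(\bP)$, where $P_X,P_Y$ are empirical measures of $n$ points each and $Q$ is the empirical measure of independent \emph{targets} $U_1,\dots,U_{2n}\sim\mathrm{Unif}([0,1]^d)$.
\end{definition}

By \eqref{eq:gibbs}, multiplying the data and $\varepsilon$ by the same factor leaves the ranks unchanged. We therefore take $\varepsilon=1$ in all proofs.

\subsection{Stability in Wasserstein-2}

The next bound is essentially contained in \cite[Propositions 3.7 and 3.8]{dnp}. Appendix \ref{app:tech} repeats the short argument.

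\begin{proposition}\label{prop:w2}
For any $Q$ on $[0,1]^d$ and any coupling $(X,X')$ of $P$ and $P'$,
\[
\norm{\R_P(X)-\R_{P'}(X')}_{L^2}\le\frac d{4\varepsilon}\norm{X-X'}_{L^2}.
\]
Consequently $|\mathcal E_Q(\bP)-\mathcal E_Q(\bP')|\le\frac{2d}\varepsilon\W_2(\bP,\bP')$.
\end{proposition}

\section{Continuity of the Soft Rank Energy Away from the Null}\label{sec:main}

\subsection{Wasserstein Continuity of the Sample Statistic}

By Proposition \ref{prop:w2}, moving one observation by $\varepsilon$ changes the squared sample statistic by at most $d\sqrt{2/n}$. To attain this order, a single observation must shift a fixed fraction of all the ranks by order $n^{-1/2}$ each. This is possible already in the plane, for a typical draw of the targets.

\begin{theorem}\label{thm:sample}
Let $d\ge2$. There is $c_d>0$ such that the following holds with probability tending to one over $U_1,\dots,U_{2n}$. For every $\varepsilon>0$ there are pairs of samples $\bP,\bP'$ which differ only in that one observation is moved by at most $\varepsilon$, and
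\[
\big|\sREn(\bP)^2-\sREn(\bP')^2\big|\ge\frac{c_d}{\sqrt n}.
\]
\end{theorem}

Section \ref{app:sample} contains the proof. It helps to picture the plan as an electrical network on the targets. The moving observation is shared between two targets and acts as a battery across them. We arrange the other observations into about $\sqrt n$ parallel wires, each with about $\sqrt n$ links. The total resistance is then of order one, so each link carries a current of order $n^{-1/2}$. The wires zigzag, so that many links join distant targets, and on those links the current shifts a rank by order $n^{-1/2}$.

\begin{corollary}\label{cor:sample}
Let $L_{n,p}$ be the Lipschitz constant of $\bP\mapsto\sREn(\bP)^2$ with respect to $\W_p$. On the event of Theorem \ref{thm:sample}, for all $1\le p\le2$,
\[
\frac{c_d}{\varepsilon}\,n^{\frac1p-\frac12}\le L_{n,p}\le\frac{2d}\varepsilon\,(2n)^{\frac1p-\frac12}.
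\]
\end{corollary}
\begin{proof}
The pairs in Theorem \ref{thm:sample} have $\W_p\le\varepsilon(2n)^{-1/p}$, which gives the lower bound. Optimal couplings of $n$-point samples can be taken to be permutations, so $\W_2\le(2n)^{1/p-1/2}\W_p$. Proposition \ref{prop:w2} then gives the upper bound.
\end{proof}

\subsection{Wasserstein Continuity of the Population Statistic}

The preceding construction depends on the reference being discrete. With the uniform reference a different obstruction appears in dimension three.

\begin{theorem}\label{thm:pop}
Let $d\ge3$. There are universal constants $c>0$ and $\eta_0\in(0,1/e)$ with the following property. For all $\varepsilon>0$, $\eta\in(0,\eta_0]$ and $\beta\in(0,1]$, there are pairs $\bP,\bP'$ of absolutely continuous measures such that $\W_p(\bP,\bP')\le\varepsilon\beta\eta^{1/p}$ for all $p\ge1$ and
\[
\big|\sRE(\bP)^2-\sRE(\bP')^2\big|\ge c\,\beta\eta\log(1/\eta).
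\]
In particular, $\bP\mapsto\sRE(\bP)^2$ is not Lipschitz with respect to $\W_1$.
\end{theorem}

The proof is in Section \ref{app:pop}. We cut the cube by about $\log(1/\eta)$ disjoint planar sections which approach an edge and tilt in alternating directions. Their centroids zigzag with constant amplitude. Moving an atom of mass $\eta$ forces mass of order $\eta$ through every section, and every section contributes the same amount to the statistic.

\subsection{The Exact Modulus}

Define
\[
\omega_p(\delta)\triangleq\sup\big\{|\sRE(\bP)^2-\sRE(\bP')^2|:\W_p(\bP,\bP')\le\varepsilon\delta\big\}.
\]
By scaling, this does not depend on $\varepsilon$.

\begin{theorem}\label{thm:modulus}
There are universal constants $c,C>0$ such that for $d\ge3$, $1\le p\le2$ and $0<\delta\le\eta_0$,
\[
c\,\delta\min\Big\{\frac1{p-1},\log\frac e\delta\Big\}\le\omega_p(\delta)\le Cd\,\delta\min\Big\{\frac1{p-1},\log\frac e\delta\Big\}.
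\]
The upper bound holds for all $d\ge1$ and $0<\delta\le1$.
\end{theorem}

Section \ref{app:modulus} gives the proof. The upper bound applies to empirical measures. If the pooled sample is transported to the uniform measure itself, moving one observation by $\varepsilon$ changes the squared statistic by $O(d\log(n)/n)$. Sampling the reference raises the worst case to order $n^{-1/2}$, which is the order of the sampling error bound in \cite[Theorem 4.6]{wmma}.

\begin{remark}
Like \eqref{eq:source}, these are worst-case statements with no restriction on the scale of the data. The data in Theorem \ref{thm:sample} depend on the targets, and we do not bound their diameter. The measures in Theorem \ref{thm:pop} lie in a ball of radius $O(\varepsilon\eta^{-3/10})$. So on a ball of radius $r\gg\varepsilon$, the $\W_1$ Lipschitz constant of the population statistic is at least of order $\varepsilon^{-1}\log(r/\varepsilon)$. Since $0\le\mathcal E_Q\le2\sqrt d$, all our lower bounds also hold for the unsquared statistics, with constants depending on $d$.
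\end{remark}

\section{Conclusion and Future Work}

The Wasserstein-1 bound \eqref{eq:source} is special to the null. Away from the null, the smallest possible loss is a logarithm for the population statistic and a factor $\sqrt n$ for the sample statistic.

Our lower bounds do not cover the sample statistic for $d=1$ or the population statistic for $d\le2$. We also have not determined the dependence of the constants on $d$, or how large the diameter of the data must be in Theorem \ref{thm:sample}.

\appendix

\section{Approaches to Stability}\label{app:related}

Eckstein and Nutz \cite{en} prove H\"older stability of entropic plans in $W_p$. Carlier, Chizat and Laborde \cite{ccl} obtain Lipschitz stability in $W_2$ with a constant exponential in $1/\varepsilon$, and \cite{dnp} reduces the constant for entropic maps to the optimal order $1/\varepsilon$. Further bounds under regularity assumptions appear in \cite{ccgt,kw}. The sharpness example in \cite{dnp} concerns the dependence on $\varepsilon$. Theorem \ref{thm:sample} concerns the metric: in Proposition \ref{prop:w2}, $\W_2$ cannot be replaced by $\W_p$ for any $p<2$, whatever the constant.

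For unregularized transport, \cite{bk} bounds the change in Laguerre cells by a quantity that grows with the number of cells. Breakdown points and influence functions of transport quantiles are studied in \cite{avella,pp,influence}.

Our proofs borrow several tools. Regular triangulations are classical \cite{drs}, and the graph Laplacian structure of linearized semi-discrete transport is well known; see \cite{kmt}. Lemma \ref{lem:l2} uses McCann's displacement interpolation \cite{mccann} and is in the spirit of the Pr\'ekopa--Leindler argument in \cite{delalande}. Lemma \ref{lem:obstacle} adapts the idea of deriving a weak-type bound from an $L^2$ bound through an obstacle problem, which Ouyang, Spector and Stockdale \cite{oss} used for Riesz transforms.

\section{Proofs from Section \ref{sec:main}}

\subsection{Proof of Theorem \ref{thm:sample}}\label{app:sample}

Let $N=2n$, and let $c$ denote positive constants depending only on $d$. Write $\bar u$ for the projection of $u$ onto the first two coordinates. Statements about triangles and angles refer to the projected targets. Almost surely no three of these are collinear.

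Given targets $a,b,q_0,\dots,q_m$, put $o_s=a$ for odd $s$ and $o_s=b$ for even $s$. For $1\le s<m$, list the targets interior to the triangle $(o_s,q_{s-1},q_s)$ in angular order about $o_s$, starting from the side of $q_{s-1}$, and append $q_s$. Call this list $v_{s,1},\dots,v_{s,n_s}$, so that $v_{s,n_s}=q_s$. For $2\le k\le n_s$, say that $(s,k)$ is \emph{good} if $v_{s,k-1}$ and $v_{s,k}$ lie in $[1/4,3/4]^d$ and are at distance at least $1/50$.

\begin{lemma}\label{lem:geometry}
With probability tending to one, there are an even $m\ge c\sqrt n$ and targets $a,b,q_0,\dots,q_m$ such that:
\begin{enumerate}
\item[(i)] $\|\bar a-\bar b\|\ge0.18$, and $q_{s-1}$ is interior to the triangle $(a,b,q_s)$ for $1\le s\le m$;
\item[(ii)] for each $1\le s<m$, at least $2m$ pairs $(s,k)$ are good;
\item[(iii)] the closed triangle $(a,b,q_m)$ lies in $[1/4,3/4]^2$ and contains at most $N/10$ targets;
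\item[(iv)] each corner subcube of side $1/8$ contains at least $\nu\triangleq\lfloor8^{-d}n\rfloor$ targets.
\end{enumerate}
\end{lemma}
\begin{proof}
With probability tending to one, the first $\lfloor n^{1/4}\rfloor$ targets include $a$ and $b$ whose projections are within $0.01$ of $(0.3,0.6)$ and $(0.3,0.4)$. Condition on these first targets and call the others fresh. Introduce coordinates $y$ by
\[
\bar u=\tfrac12(\bar a+\bar b)+y_1(0.1,0)+\tfrac12y_2(\bar a-\bar b),
\]
so that $a$ is at $(0,1)$ and $b$ is at $(0,-1)$. The Jacobian is bounded above and below. The rectangle $[0,3]\times[-1,1]$ is mapped into $[0.29,0.61]\times[0.39,0.61]$, which has area less than $0.08$. All the $q_s$ will lie in this rectangle, so (iii) and (iv) follow from the law of large numbers.

For $y_1>0$ and $|y_2|<1$ put $A=y_1/(1-y_2)$ and $B=y_1/(1+y_2)$. These are angular coordinates about $a$ and $b$. Such a point is interior to $(a,b,q)$ exactly when its values of $A$ and $B$ are both smaller than those of $q$. Let $M=\lfloor\sqrt n\rfloor$ and split $[1,2]$ into consecutive intervals $I_1,I_1',\dots,I_M,I_M'$ of equal length.

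The box $\{A,B\in I_j\}$ has area at least $c/n$, and $|y_2|=|A-B|/(A+B)\le1/(4M)$ on it. Each box contains a fresh target with probability at least $c$, and these events are negatively correlated. By Chebyshev's inequality, at least $c\sqrt n$ boxes are occupied with probability tending to one. Targets $q_0,\dots,q_m$ taken from distinct boxes in increasing order satisfy (i).

Now consider the sector $\{A\in I_j',\ -1/4<y_2<1\}$, which has area at least $c/\sqrt n$. It contains at least $c\sqrt n$ fresh targets, except with probability $e^{-c\sqrt n}$. Given their values of $A$, their coordinates $(y_2,u_3,\dots,u_d)$ are independent with density proportional to $1-y_2$. Sort them by $A$ and group them into disjoint consecutive pairs. Independently and with probability at least $c$, both members of a pair lie in $[1/4,3/4]^d$, both have $y_2>1/4$, and their values of $y_2$ differ by at least $1/4$. The members are then at distance at least $0.09/4>1/50$.

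By the Chernoff and union bounds, with probability tending to one every sector contains at least $c\sqrt n$ such pairs, and so does each of the mirror-image sectors about $b$. In each sector, at most $n^{1/4}$ pairs are separated by a target that is not fresh. If $q_{s-1}$ lies in box $j$, the remaining pairs of sector $j$ about $o_s$ lie in $(o_s,q_{s-1},q_s)$ and are consecutive in its list. So (ii) holds when $m$ is a small enough multiple of $\sqrt n$.
\end{proof}

Fix such a configuration. For $1=\theta_0>\theta_1>\dots>\theta_m=0$, put $w_s=\theta_{s-1}-\theta_s$ and $\alpha=\sum_{s\text{ odd}}w_s$. Define a matrix $\Pi(\theta)$, with columns indexed by the targets, by listing its rows as probability measures:
\begin{align*}
\text{row }(s,1):&\quad(1-\theta_{s-1})\delta_{q_{s-1}}+w_s\delta_{o_s}+\theta_s\delta_{v_{s,1}},&&1\le s\le m,\\
\text{row }(s,k):&\quad(1-\theta_s)\delta_{v_{s,k-1}}+\theta_s\delta_{v_{s,k}},&&1\le s<m,\ 2\le k\le n_s,\\
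\text{row }*:&\quad(1-\alpha)\delta_a+\alpha\delta_b.
\end{align*}
Terms with coefficient zero are omitted. For every target $U_j$ that has not been used, add a \emph{static} row $\delta_{U_j}$. All rows and columns sum to one, so $\Pi(\theta)$ is an $N\times N$ doubly stochastic matrix. The support $F_i$ of row $i$ does not depend on $\theta$. By (iii), at most $N/10$ rows are not static.

\begin{lemma}\label{lem:expose}
There are heights $\phi_1,\dots,\phi_N$ and affine functions $\ell_i$ on $\mathbb R^2$ such that $\ell_i(\bar U_j)\le\phi_j$ for all $i,j$, with equality exactly when $U_j\in F_i$.
\end{lemma}
\begin{proof}
A triangulation is \emph{regular} if its vertices can be given heights so that the affine interpolant on each triangle lies strictly below the heights of all other vertices. Two standard operations preserve regularity \cite[Section 4.3]{drs}. One may insert a point inside a triangle and join it to the three corners, with height slightly below the interpolant. One may also insert a point outside the convex hull and join it to the visible edges, with a very large height. Neither operation removes an edge.

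Start with $(a,b,q_m)$ and insert $q_{m-1},\dots,q_0$ in this order. By (i), this creates all the triangles $(o_s,q_{s-1},q_s)$. In each of them, insert the interior target nearest to the line opposite $o_s$. Every other interior target then lies in one of the two new triangles with corner $o_s$, and we repeat the step in those. At the end, $o_s$ forms a triangle with each consecutive pair in $q_{s-1},v_{s,1},\dots,v_{s,n_s}$. These triangles contain no further targets, so they survive the insertion of all remaining targets.

Each $F_i$ is now a vertex, an edge or a triangle of a regular triangulation. Choose a triangle containing $F_i$. Obtain $\ell_i$ from its interpolant by subtracting a small positive multiple of the barycentric coordinates of the corners outside $F_i$.
\end{proof}

The next lemma provides two of these matrices which, outside row $*$, differ only by row and column scalings.

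\begin{lemma}\label{lem:scaling}
Let $\theta_s=1-s/m$. There are $\theta'$, numbers $\rho_i,\kappa_j$, and $h\in\mathbb R^2$ with $\norm h\le9$ such that
\begin{equation}\label{eq:scaling}
\Pi(\theta')_{ij}=\Pi(\theta)_{ij}\exp\big(\rho_i+\kappa_j+\mathbf 1_{\{i=*\}}\ip h{\bar U_j}\big),
\end{equation}
and $|\theta_s'-\theta_s|\ge1/(14n_s)$ whenever $m/4\le s\le3m/4$.
\end{lemma}
\begin{proof}
We look for $\theta_s'=\theta_s+(-1)^st_s/m$ with $t_1,\dots,t_{m-1}\in[0,1/8]$ and $t_0=t_m=0$. Then
\[
\zeta_s\triangleq\log(w_s'/w_s)=\log\big(1-(-1)^s(t_{s-1}+t_s)\big).
\]
Put $\Lambda_s=\logit\theta_s'-\logit\theta_s$ for $1\le s<m$, where $\logit x=\log\frac x{1-x}$.

Set $\kappa_a=1$ and $\kappa_b=0$. Equation \eqref{eq:scaling} at row $(s,1)$ and column $o_s$ requires $\rho_{(s,1)}=\zeta_s-\kappa_{o_s}$. Each column $v_{s,k}$ meets exactly two consecutive rows, with entries $\theta_s$ and $1-\theta_s$. Its $\kappa$ can be chosen to satisfy \eqref{eq:scaling} in both rows exactly when $\rho$ drops by $\Lambda_s$ from the first to the second. There are $n_s$ such steps from row $(s,1)$ to row $(s+1,1)$, and static rows impose no constraint. So \eqref{eq:scaling} is solvable outside row $*$ provided that
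\begin{equation}\label{eq:miranda}
n_s|\Lambda_s|+(-1)^s(\zeta_{s+1}-\zeta_s)=1,\qquad1\le s<m.
\end{equation}
Here we used $\kappa_{o_{s+1}}-\kappa_{o_s}=(-1)^s$ and $(-1)^s\Lambda_s=|\Lambda_s|$.

The second term in \eqref{eq:miranda} always lies in $[0,\log(5/3)]$. Hence the left side is less than $1$ when $t_s=0$. When $t_s=1/8$ it is at least $n_s/(2m)\ge1$, because $\logit'\ge4$ and $n_s\ge2m$. These are the sign conditions of the Poincar\'e--Miranda theorem on opposite faces of $[0,1/8]^{m-1}$, so \eqref{eq:miranda} has a solution.

At a solution, $n_s|\Lambda_s|\ge1-\log(5/3)\ge0.48$. For $m/4\le s\le3m/4$, both $\theta_s$ and $\theta_s'$ lie in $[1/5,4/5]$, where $\logit'\le25/4$. This gives the bound on $|\theta_s'-\theta_s|$.

Finally, $\alpha=1/2$ and $\alpha'\in[1/2,5/8]$. Row $*$ satisfies \eqref{eq:scaling} for some $\rho_*$ if $\ip h{\bar a-\bar b}=\log\frac{1-\alpha'}{\alpha'}-1$. The right side has absolute value at most $1.52$, so by (i) we can take $\norm h\le9$.
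\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:sample}}]
\emph{The observations.} The projection of each $F_i$ is affinely independent. So there is an affine $g_i$ with $g_i(\bar U_j)=\log\Pi(\theta)_{ij}$ for $U_j\in F_i$. Take $x_i=L\nabla\ell_i+\nabla g_i\in\mathbb R^2\times\{0\}$. Up to row and column scalings, the matrix $(e^{\ip{x_i}{U_j}})$ equals
\[
\exp\big(L(\ell_i(\bar U_j)-\phi_j)+g_i(\bar U_j)\big),
\]
which tends to $\Pi(\theta)$ as $L\to\infty$ by Lemma \ref{lem:expose}. By Lemma \ref{lem:sinkhorn}, $N$ times the entropic plan tends to $\Pi(\theta)$. If $x_*$ is replaced by $x_*+h$, the same argument and \eqref{eq:scaling} give the limit $\Pi(\theta')$.

Let $R_i$ and $R_i'$ be the means of row $i$ in these two matrices. They are the limits of the ranks before and after the move. For a good row $i=(s,k)$ we have $R_i'-R_i=(\theta_s'-\theta_s)(v_{s,k}-v_{s,k-1})$. By (ii), Lemma \ref{lem:scaling}, Cauchy--Schwarz and $\sum_sn_s\le N$,
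\[
\sum_{i\text{ good}}\norm{R_i'-R_i}\ge\sum_{m/4\le s\le3m/4}\frac{2m}{700\,n_s}\ge\frac{m}{350}\cdot\frac{(m/2)^2}N\ge c\sqrt n.
\]
Hence one closed orthant contains $R_i'-R_i$ for a set $G$ of good rows with $\sum_{G}\norm{R_i'-R_i}\ge c\sqrt n$.

\emph{The two samples.} A division into two samples is a vector $\sigma\in\{\pm1\}^N$ with sum zero. The limiting change in the squared statistic is $-n^{-2}\sigma^\top D\sigma$, where
\[
D_{il}=\norm{R_i'-R_l'}-\norm{R_i-R_l}.
\]
Consider the corner subcube toward which the chosen orthant points, and the opposite one. Their targets have static rows. Let $\sigma^1$ equal $-1$ on $\nu$ rows from the first subcube, $+1$ on $\nu$ rows from the second, and $0$ elsewhere.

For $i\in G$ the segment from $R_i$ to $R_i'$ lies in $[1/4,3/4]^d$. Along it, the distance to any point of the first subcube decreases by at least $\norm{R_i'-R_i}/(8\sqrt d)$. The distance to any point of the second increases by at least as much. Therefore
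\[
\sum_{i\in G}(D\sigma^1)_i\ge c\,n^{3/2}.
\]
Also $(D\sigma^1)_i=0$ for every static row $i$.

Let $\sigma^2$ vanish on the support of $\sigma^1$ and equal $\pm1$ elsewhere. On rows that are not static, choose its sign so that $\sigma_i^2(D\sigma^1)_i\ge0$. These are fewer than half of the $N-2\nu$ available rows, so we can choose the other signs to make $\sigma^2$ sum to zero. Both $\sigma^\pm=\sigma^2\pm\sigma^1$ are then divisions into two samples, and
\[
(\sigma^+)^\top D\sigma^+-(\sigma^-)^\top D\sigma^-=4(\sigma^2)^\top D\sigma^1\ge c\,n^{3/2}.
\]
For one of them, and for $L$ large, the squared statistic changes by at least $c/\sqrt n$ in absolute value. Divide the move $h$ into nine steps of length at most one. One of the steps accounts for at least a ninth of the change.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pop}}\label{app:pop}

In this section and the next, $Q$ is uniform. For $P=\sum_ip_i\delta_{x_i}$ with all $p_i>0$, the entropic plan sends $x_i$ to the measure $k_i(u)\,du$, where
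\begin{equation}\label{eq:softmax}
k_i(u)=\frac{e^{\ip{x_i}u+c_i}}{\sum_je^{\ip{x_j}u+c_j}},\qquad\int k_i=p_i,\qquad R_i\triangleq\R_P(x_i)=\frac1{p_i}\int u\,k_i.
\end{equation}
Conversely, any offsets $c_i$ define the entropic plan for the masses $\int k_i$. The offsets are unique up to a common constant. The Jacobian of the masses in the offsets is a graph Laplacian with positive weights, so normalized offsets depend smoothly on the atoms. Distinct atoms have distinct ranks, because $\nabla\R_P=\mathrm{Cov}(\pi_x)$ is positive definite.

It suffices to treat $d=3$. For $d>3$ we pad the atoms with zeros, and the extra coordinates of all ranks equal $1/2$.

\paragraph{Construction.} Let $J$ be the largest integer for which $K\triangleq4^J$ satisfies $\eta\le K^{-30}$. Then $J\asymp\log(1/\eta)$. Asymptotic notation refers to $J\to\infty$ and is uniform in all other indices and parameters. Write $s=u_1+u_2$, $y=u_1-u_2$ and $t=u_3$. Define
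\[
\gamma_j(t)=\frac{2^j}K\Big(1+(-1)^j\,\frac{2t-1}{10}\Big)\quad(1\le j\le J),\qquad\gamma_{J+1}(t)=\frac32-t,
\]
and put $\gamma_0=0$, $\gamma_{J+2}=2$. On $[0,1]$ we have $\gamma_{j+1}-\gamma_j\ge1/K$ and $\gamma_J=o(1)$. Consider the affine functions
\begin{gather*}
\ell_i=K^4\sum_{j=1}^i(s-\gamma_j(t))\qquad(0\le i\le J+1),\\
\ell_w=K^8y+t,\qquad\ell_*=-K^9s+\beta t.
\end{gather*}
Their gradients are the atoms. Call all indices other than $*$ \emph{ordinary}. In \eqref{eq:softmax} we write the exponents as $\ell_i+c_i(\beta)$.

At $\beta=0$, set $c_i=0$ for ordinary $i$ and choose $c_*$ so that $\int k_*=\eta$. This defines the masses $p_i$. Now let $\beta$ run over $[0,1]$ with these masses fixed and with $c_0=0$. Only the atom $x_*$, of mass $\eta$, moves. For ordinary $i\ne j$ put
\[
C_{ij}=\int k_ik_j,\qquad z_{ij}=\frac1{C_{ij}}\int u\,k_ik_j,
\]
and write $\varsigma(x)=1/(1+e^{-x})$.

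\begin{lemma}\label{lem:network}
Suppose that $|c_i(\beta)|\le1/K$ for all ordinary $i$. Then:
\begin{enumerate}
\item[(a)] $p_J,p_{J+1}\to1/4$ and $p_w\to1/2$. The third coordinates of $R_J$ and $R_{J+1}$ tend to $\frac12-\frac{13}{96}$ and $\frac12+\frac{13}{96}$. For $1\le i<J$, the third coordinate of $R_i$ is within $\frac1{18}+o(1)$ of $\frac12$.
\item[(b)] $C_{j-1,j}\gtrsim K^{-5}$ for $1\le j\le J+1$, and $C_{ij}=O(e^{-K^3})$ for $i,j\in\{0,\dots,J+1\}$ with $|i-j|\ge2$. For $1\le j\le J$,
\[
z_{j-1,j}=\big(0,\,0,\,\tfrac12+\tfrac{(-1)^j}{60}\big)+o(1).
\]
\item[(c)] $C_{J+1,w}\gtrsim K^{-8}$ and $\sum_{i<J}C_{iw}=o(K^{-8})$.
\item[(d)] $\max k_*=o(1)$. Under the probability density $k_*/\eta$, the law of $t$ is within $o(1)$ in total variation of the law on $[0,1]$ with density proportional to $e^{\beta t}/(1+e^t)$. Moreover $k_w-\varsigma(t)\to0$ and $k_0-(1-\varsigma(t))\to0$ in probability.
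\end{enumerate}
\end{lemma}
\begin{proof}
The function $\log k_*$ is $O(K^9)$-Lipschitz, so $\max k_*=O(K^{27}\eta)=o(1)$. Put
\[
\Phi=\log\sum_{i=0}^{J+1}e^{\ell_i},\qquad q_i=e^{\ell_i-\Phi},\qquad\chi=\varsigma(K^8y+t-\Phi).
\]
Uniformly on the cube, $k_w=(1+o(1))\chi$ and $k_i=(1+o(1))q_i(1-\chi)$ for $0\le i\le J+1$. The functions $\Phi$ and $q_i$ depend only on $(s,t)$, and $0\le\Phi=O(JK^4)$. We have $du=\frac12\,ds\,dy\,dt$ on $|y|\le\mu(s)\triangleq\min(s,2-s)$. Integration in $y$ gives
\begin{equation}\label{eq:y}
\int(1-\chi)^r\,dy=\mu(s)+O(JK^{-4})\quad(r=1,2),\qquad\int\chi(1-\chi)\,dy\le K^{-8}.
\end{equation}
The last integral is at least $K^{-8}/2$ when $\mu(s)\ge1/4$. If $s$ is at distance at least $K^{-3}$ from every $\gamma_j(t)$, the largest of $\ell_0,\dots,\ell_{J+1}$ exceeds the others by at least $K$. Hence
\begin{equation}\label{eq:cells}
\iint\big|q_i-\mathbf 1_{\{\gamma_i<s<\gamma_{i+1}\}}\big|\,ds\,dt=O(JK^{-3}).
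\end{equation}
Part (c) follows from \eqref{eq:y}, \eqref{eq:cells} and $\gamma_J=o(1)$.

For (a), the region $\{y<0,\ \gamma_i<s<\gamma_{i+1}\}$ has volume $\gtrsim K^{-2}$, which dominates the errors in \eqref{eq:y} and \eqref{eq:cells}. So $k_i$ has asymptotically the same mass and mean of $t$ as this region. For $1\le i<J$, the density of $\tau=2t-1$ on the region is proportional to $\gamma_{i+1}^2-\gamma_i^2$, hence to $3\pm\tau+3\tau^2/100$. The mean of $\tau$ is thus at most $1/9$ in absolute value. The regions with $i=J,J+1$ converge to the two parts into which $u_1+u_2+u_3=3/2$ cuts $\{y<0\}$. Each has volume $1/4$, and the means of $t-\frac12$ are $\mp4\int_0^{1/2}(x^2-x^3/2)\,dx=\mp\frac{13}{96}$. The indices $i<J$ and $*$ carry total mass $o(1)$, so $p_w\to1/2$.

For (b), if $j\ge i+2$ then
\[
q_iq_j=q_{i+1}q_{j-1}e^{K^4(\gamma_{i+1}-\gamma_j)}\le e^{-K^3}.
\]
For adjacent indices,
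\[
q_{j-1}q_j=(q_{j-1}+q_j)^2\,\varsigma'\big(K^4(s-\gamma_j)\big).
\]
Where $|s-\gamma_j|\le K^{-3}$ the first factor is $1-o(1)$, and elsewhere the product is at most $e^{-K}$. By \eqref{eq:y}, the measure $k_{j-1}k_j\,du$ therefore concentrates on this strip, and its $t$-marginal has density $(\frac12+o(1))K^{-4}\mu(\gamma_j(t))$. This gives the lower bound on $C_{j-1,j}$. For $j\le J$ the density is asymptotically proportional to $1+(-1)^j(2t-1)/10$, and $s=o(1)$ on the strip. This gives $z_{j-1,j}$.

For (d), we have $\log\sum_{i\text{ ordinary}}e^{\ell_i}=\log(1+e^t)+o(1)+O(K^8s)$. So $k_*$ is proportional to
\[
(1+o(1))\,\frac{e^{\beta t}}{1+e^t}\,\exp\big(-K^9s\,(1+O(1/K))\big).
\]
This gives the law of $t$, and shows that $s\le K^{-17/2}$ with probability $1-o(1)$. On that set $\ell_w=t+o(1)$, $\ell_0=0$, and $\ell_i\le-K^3/2$ for $1\le i\le J+1$. The claims about $k_w$ and $k_0$ follow.
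\end{proof}

Let $g_\beta$ be the covariance of $t$ and $\varsigma(t)$ under the limiting law in (d). Since $\varsigma$ is strictly increasing, $\min_{\beta\in[0,1]}g_\beta>0$. Dots denote derivatives in $\beta$, and $e_3=(0,0,1)$.

\begin{lemma}\label{lem:response}
For large $J$, the hypothesis of Lemma \ref{lem:network} holds for all $\beta\in[0,1]$. Moreover $p_i\dot R_i=O(\eta)$ for every ordinary $i$, and
\[
p_i\dot R_i=\frac{(-1)^i\eta g_\beta}{30}\,e_3+o(\eta),\qquad1\le i<J.
\]
\end{lemma}
\begin{proof}
Work on the largest interval starting at $\beta=0$ on which the hypothesis holds. All indices below are ordinary. Put
\[
I_{ij}=C_{ij}(\dot c_i-\dot c_j),\qquad\psi_i(u)=k_ik_*\,(t+\dot c_*-\dot c_i),\qquad\sigma_i=\int\psi_i,
\]
and $\Omega=\max_{i,j}|\dot c_i-\dot c_j|$. Differentiating \eqref{eq:softmax} with the masses fixed gives
\begin{equation}\label{eq:kirchhoff}
\sum_{j\ne i}I_{ij}=\sigma_i,\qquad p_i\dot R_i=\sum_{j\ne i}I_{ij}z_{ij}-\int u\,\psi_i.
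\end{equation}
In particular $\sum_i\sigma_i=0$. Let $\bar t$ be the mean of $t$ under the weight $k_*(1-k_*)$. The last identity says that $\dot c_*+\bar t$ is a convex combination of the $\dot c_i$. Hence
\begin{equation}\label{eq:psi}
|\psi_i-k_ik_*(t-\bar t)|\le\Omega\,k_ik_*,\qquad\sum_i\int|\psi_i|\le\eta(1+\Omega).
\end{equation}

The flow $I$ runs from larger to smaller $\dot c$, so it has no directed cycles. It is therefore a superposition of simple paths with total weight $\frac12\sum_i|\sigma_i|$. This gives $\sum_j|I_{ij}|\le\eta(1+\Omega)$ for each $i$. Sum $|\dot c_i-\dot c_j|=|I_{ij}|/C_{ij}$ along the path $0,1,\dots,J+1,w$, which visits every ordinary index. By (b) and (c) we get $\Omega\lesssim K^8\eta(1+\Omega)$, and so
\[
\Omega=O(K^8\eta)=O(K^{-22}).
\]
Since $c_0=0$, no ordinary offset can reach $\pm1/K$. Thus the interval is all of $[0,1]$. The bound $p_i\dot R_i=O(\eta)$ now follows from \eqref{eq:kirchhoff}.

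By \eqref{eq:psi} and (d), $\sigma_0=-\eta g_\beta+o(\eta)$ and $\sum_{i=1}^{J+1}\int|\psi_i|=o(\eta)$. By (b), (c) and the bound on $\Omega$, the currents $I_{iw}$ with $i<J$ and the currents between nonadjacent indices in $\{0,\dots,J+1\}$ have total size $o(\eta)$. Summing the first equation of \eqref{eq:kirchhoff} over $0\le i<j$ therefore gives
\[
I_{j,j-1}=\eta g_\beta+o(\eta),\qquad1\le j\le J.
\]
For $1\le i<J$ the second equation becomes $p_i\dot R_i=\eta g_\beta(z_{i-1,i}-z_{i,i+1})+o(\eta)$. Now apply (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:pop}}]
Put $f_0=f_*=0$, $f_i=(-1)^i$ for $1\le i<J$, $f_J=1$ and $f_{J+1}=-1$. Choose $f_w$ so that $\sum_ip_if_i=0$. By (a), $f_w=o(1)$. Let $\bP^\beta$ consist of the probability measures $\sum_ip_i(1\pm f_i)\delta_{x_i}$. Then
\[
\sRE(\bP^\beta)^2=-4\sum_{i,j}p_ip_jf_if_j\norm{R_i-R_j},
\]
and so
\[
\frac d{d\beta}\sRE(\bP^\beta)^2=-8\sum_if_i\ip{p_i\dot R_i}{G_i},\qquad G_i\triangleq\sum_{j\ne i}p_jf_j\frac{R_i-R_j}{\norm{R_i-R_j}}.
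\]
Always $\norm{G_i}\le1$, and the indices $j\notin\{J,J+1\}$ contribute $o(1)$ to $G_i$. For $1\le i<J$, the third coordinate of $R_i$ lies between those of $R_J$ and $R_{J+1}$, because $\frac1{18}<\frac{13}{96}$. Hence
\[
\ip{G_i}{e_3}\ge\frac14\cdot\frac{13}{48}\cdot\frac1{\sqrt3}-o(1)\ge\frac1{30}.
\]
By Lemma \ref{lem:response}, each of these $J-1$ indices contributes at most $-8\eta g_\beta/900+o(\eta)$ to the derivative. The indices $J,J+1,w$ contribute $O(\eta)$. For large $J$ the derivative is therefore at most $-c\eta J$ throughout $[0,1]$.

Integrating gives the required gap between $\bP^0$ and $\bP^\beta$, and $\W_p(\bP^0,\bP^\beta)\le\beta\eta^{1/p}$. Finally, convolve all four measures with the uniform law on a small ball. This does not increase $\W_p$, and by Proposition \ref{prop:w2} it changes the statistics arbitrarily little.
\end{proof}

\subsection{Proof of Theorem \ref{thm:modulus}}\label{app:modulus}

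We first vary the masses while keeping the atoms $x_i$ fixed. Repeated atoms are allowed. For a positive probability vector $p$, write $k_i^p$ and $R_i^p$ for the objects in \eqref{eq:softmax}. We will use the following fact. If $k,\tilde k\ge0$ on the cube have barycenters $R,\tilde R$, then $(R-\tilde R)\int k=\int(u-\tilde R)(k-\tilde k)$, and so
\begin{equation}\label{eq:bary}
\|R-\tilde R\|\int k\le\sqrt d\int|k-\tilde k|.
\end{equation}

\begin{lemma}\label{lem:l2}
If $q_i\ge p_i/4$ for all $i$, then
\[
\sum_ip_i\norm{R_i^p-R_i^q}^2\le25d\sum_i\frac{(p_i-q_i)^2}{p_i}.
\]
\end{lemma}
\begin{proof}
Let $V_i$ have density $k_i^p/p_i$, let $T_i$ be the Brenier map to the density $k_i^q/q_i$, and put $V_i'=T_i(V_i)$. By \cite{mccann}, the midpoint $(V_i+V_i')/2$ has a density $m_i$, and almost surely
\[
\frac{k_i^p(V_i)}{p_i}=\frac{k_i^q(V_i')}{q_i}\det\nabla T_i(V_i)=m_i\Big(\frac{V_i+V_i'}2\Big)\det\frac{I+\nabla T_i(V_i)}2.
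\]
Put $g_i=\sqrt{p_iq_i}$. Since $\det\frac{I+A}2\ge\sqrt{\det A}$ for positive semidefinite $A$, for almost every $u$ we have
\[
g_im_i(u)\le\max\Big\{\sqrt{k_i^p(v)k_i^q(v')}:v,v'\in[0,1]^d,\ v+v'=2u\Big\}.
\]
By \eqref{eq:softmax}, the numerator of $k_i^p(v)k_i^q(v')$ depends on $(v,v')$ only through $v+v'$, and the denominator does not depend on $i$. So one pair $(v,v')$ attains the maximum for all $i$. Cauchy--Schwarz then gives $\sum_ig_im_i\le1$.

Test this inequality against $H(u)=\sum_{r=1}^du_r(1-u_r)$. On the cube, $H$ takes values in $[0,d/4]$ and is $\sqrt d$-Lipschitz. Put $A_i=\E H(V_i)$, $A_i'=\E H(V_i')$ and $e_i^2=\E\norm{V_i-V_i'}^2$. Then $\int Hm_i=(A_i+A_i')/2+e_i^2/4$ and $\int H=\sum_ip_iA_i=\sum_iq_iA_i'$. Therefore
\[
\frac14\sum_ig_ie_i^2\le\frac12\sum_i\Big[(\sqrt{p_i}-\sqrt{q_i})^2A_i'+(p_i-g_i)(A_i-A_i')\Big].
\]
Let $S^2=\sum_ip_ie_i^2$ and $h^2=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Since $g_i\ge p_i/2$ and $|A_i-A_i'|\le\sqrt d\,e_i$, we obtain $S^2\le dh^2+4\sqrt d\,hS$. Hence $S\le5\sqrt d\,h$. To finish, note that $\norm{R_i^p-R_i^q}\le e_i$ and $h^2\le\sum_i(p_i-q_i)^2/p_i$.
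\end{proof}

\begin{lemma}\label{lem:obstacle}
If $\frac12\sum_i|p_i-p_i'|\le\delta$ and $0<t\le1/2$, then
\[
\sum_i\min(p_i,p_i')\,\mathbf 1\big\{\|R_i^p-R_i^{p'}\|>2t\sqrt d\big\}\le\frac{54\,\delta}t.
\]
\end{lemma}
\begin{proof}
The gradient of the convex function $F(c)=\int\log\sum_ie^{\ip{x_i}u+c_i}\,du$ is the vector of masses. Let $c'$ be offsets for $p'$, and let $w$ minimize
\[
F(c'+w)-\ip pw+t\sum_ip_i|w_i|.
\]
A minimizer exists, since the first two terms form a convex function with a critical point. Put $q=\nabla F(c'+w)$. Let $S_+,S_-,S_0$ be the sets where $w$ is positive, negative and zero. Optimality gives $|q_i-p_i|\le tp_i$ for all $i$, with $q_i=(1\mp t)p_i$ on $S_\pm$.

If $w\ge0$ on a set $A$ and $w\le0$ off $A$, then \eqref{eq:softmax} shows that
\begin{equation}\label{eq:monotone}
\sum_{i\in A}k_i^q\ge\sum_{i\in A}k_i^{p'}\quad\text{pointwise.}
\end{equation}
Taking $A=S_+$ gives $(1-t)p(S_+)\ge p'(S_+)\ge p(S_+)-\delta$. So $p(S_+)\le\delta/t$ and $0\le q(S_+)-p'(S_+)\le\delta$. Taking the complement of $S_-$ gives in the same way $p(S_-)\le\delta/t$ and $0\le p'(S_-)-q(S_-)\le\delta$.

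Taking $A=\{i:q_i<p_i\}$ gives $\sum_i|p_i-q_i|=2(p(A)-q(A))\le2\delta$. Hence $\sum_i(p_i-q_i)^2/p_i\le2t\delta$. By Lemma \ref{lem:l2}, the indices with $\norm{R_i^p-R_i^q}>t\sqrt d$ have $p$-mass at most $50\delta/t$.

For $i\in S_0$ the ratio $k_i^q/k_i^{p'}$ does not depend on $i$. With \eqref{eq:monotone} this gives
\begin{align*}
\sum_{i\in S_0}\int|k_i^q-k_i^{p'}|&=\int\Big|\sum_{i\in S_+\cup S_-}(k_i^q-k_i^{p'})\Big|\\
&\le q(S_+)-p'(S_+)+p'(S_-)-q(S_-)\le2\delta.
\end{align*}
By \eqref{eq:bary}, the indices in $S_0$ with $\|R_i^q-R_i^{p'}\|>t\sqrt d$ have $p'$-mass at most $2\delta/t$. Adding the masses of the exceptional sets, including $S_+$ and $S_-$, proves the claim.
\end{proof}

We now let the atoms move.

\begin{lemma}\label{lem:weak}
Let $(X,X')$ be a coupling of finitely supported measures $P$ and $P'$. Put $Z=\norm{\R_P(X)-\R_{P'}(X')}/\sqrt d$ and $\xi=\sqrt d\norm{X-X'}$. There is a universal $C$ such that
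\[
\mathbb P(Z>t)\le C\,\E\xi^r/t^r\qquad\text{for all }1\le r\le2,\ 0<t\le1.
\]
\end{lemma}
\begin{proof}
First let $r=1$. Let the coupling have atoms $(x_i,x_i')$ with masses $p_i$, and let $\xi_i$ be the corresponding values of $\xi$. Put $\delta=\E\xi$, and let $k_i$ be the plan for $P$. Define
\[
g_i(u)=\ip{x_i'-x_i}u-\max_{v\in[0,1]^d}\ip{x_i'-x_i}v,\qquad\tilde k_i=\frac{k_ie^{g_i}}{\sum_jk_je^{g_j}}.
\]
Then $\tilde k$ is the plan for the atoms $x_i'$ with masses $\tilde p_i=\int\tilde k_i$. Call its ranks $\tilde R_i$. Since $-\xi_i\le g_i\le0$, we have $\tilde k_i\ge(1-\xi_i)k_i$, and so
\[
\sum_i|p_i-\tilde p_i|\le\sum_i\int|k_i-\tilde k_i|=2\sum_i\int(k_i-\tilde k_i)_+\le2\delta.
\]
By \eqref{eq:bary}, the indices with $\|\R_P(x_i)-\tilde R_i\|>t\sqrt d/3$ have $p$-mass at most $6\delta/t$. By Lemma \ref{lem:obstacle}, those with $\|\tilde R_i-\R_{P'}(x_i')\|>2t\sqrt d/3$ have $p$-mass at most $162\delta/t+\delta$. This proves the case $r=1$.

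For general $r$ we truncate, as in the Marcinkiewicz interpolation theorem. Let $X''=X'$ if $\xi\le t$, and $X''=X$ otherwise. Apply Proposition \ref{prop:w2} to $(X,X'')$ and the case $r=1$ to $(X'',X')$, each at level $t/2$. This gives
\[
\mathbb P(Z>t)\le C\,\E\Big[\frac{\xi^2}{t^2}\mathbf 1_{\{\xi\le t\}}+\frac\xi t\mathbf 1_{\{\xi>t\}}\Big]\le C\,\frac{\E\xi^r}{t^r}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:modulus}}]
For the upper bound, Proposition \ref{prop:w2} lets us assume by approximation that the four measures are finitely supported. Couple the pooled measures by the equal mixture of the two optimal $W_p$ couplings, and put $\tau=\sqrt d\,\delta$. Lemma \ref{lem:weak} gives $\mathbb P(Z>t)\le C(\tau/t)^p$. Since $Z\le1$, we have $\E Z\le\tau$ if $\tau\ge1$. Otherwise
\[
\E Z\le\tau+C\int_\tau^1(\tau/t)^p\,dt\le\tau+C\tau\min\Big\{\frac1{p-1},\log\frac e\delta\Big\}.
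\]
The minimum is at least one. By \eqref{eq:energy} below, the squared statistics differ by at most $8\sqrt d\,\E Z$, which proves the upper bound.

For the lower bound, apply Theorem \ref{thm:pop} with
\[
\eta=\min\big\{\eta_0,\max(\delta,e^{-1/(p-1)})\big\},\qquad\beta=\delta\eta^{-1/p},
\]
reading $e^{-1/(p-1)}=0$ for $p=1$. Since $\eta\ge\delta$, we have $\beta\le1$. The resulting gap is at least $c\,\delta\,\eta^{1-1/p}\log(1/\eta)$. Finally, $\eta^{1-1/p}\ge\eta_0$ and $\log(1/\eta)\ge\frac12\min\{(p-1)^{-1},\log(e/\delta)\}$.
\end{proof}

\section{Additional Technical Results}\label{app:tech}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:w2}}]
Let $\pi_x$ and $\pi'_{x'}$ be the conditional laws for $P$ and $P'$, and put $\Delta=\R_P(x)-\R_{P'}(x')$. The cube has diameter $\sqrt d$, so Pinsker's inequality and \eqref{eq:gibbs} give
\begin{align*}
\frac4d\norm\Delta^2&\le\mathrm{KL}(\pi_x\|\pi'_{x'})+\mathrm{KL}(\pi'_{x'}\|\pi_x)\\
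&=\ip{x-x'}\Delta-\int(\varphi-\varphi')\,d(\pi_x-\pi'_{x'}).
\end{align*}
Average over $(X,X')$. The last term vanishes because both conditional laws average to $Q$. Cauchy--Schwarz then gives the first claim.

For the second claim, let $P$ and $P'$ be the pooled measures. Let $(X,X')$ be the equal mixture of a coupling of $P_X,P_X'$ and a coupling of $P_Y,P_Y'$. The triangle inequality in each term of $\mathcal E_Q$ gives
\begin{equation}\label{eq:energy}
|\mathcal E_Q(\bP)-\mathcal E_Q(\bP')|\le8\,\E\norm{\R_P(X)-\R_{P'}(X')}.
\end{equation}
Now choose optimal $W_2$ couplings and apply the first claim.
\end{proof}

\begin{lemma}\label{lem:sinkhorn}
Let $K^L$ be positive matrices converging to a doubly stochastic matrix $\Pi$. Let $\Pi^L$ be the doubly stochastic matrix obtained from $K^L$ by scaling rows and columns. Then $\Pi^L\to\Pi$.
\end{lemma}
\begin{proof}
The matrix $\Pi^L$ minimizes $\sum_{ij}\big(A_{ij}\log(A_{ij}/K_{ij}^L)-A_{ij}+K_{ij}^L\big)$ over doubly stochastic $A$. The value at $A=\Pi$ tends to zero. Each summand is at least $\big(A_{ij}^{1/2}-(K_{ij}^L)^{1/2}\big)^2$, so $\Pi^L-K^L\to0$.
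\end{proof}

\end{document}
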